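\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sy{\mathbb{S}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Necessary and Sufficient LMI Hierarchy for Robust Covariance
Stabilization, with Order Governed by the Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the design of a static gain that stabilizes the covariance
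of a discrete-time linear system with $n$ states and $m$ inputs. The state and
input matrices carry square integrable i.i.d.\ noise, and their mean is a
constant unknown point of a polytope with $L$ vertices. The S-variable
condition of Moussa and Peaucelle, which covers noise in the state matrix, is
only sufficient and depends on a multiplier that has to be guessed. It is
replaced here by a hierarchy of Linear Matrix Inequalities (LMIs), indexed by
an order $q$ and a degree $d$. Every solution yields a robustly stabilizing
gain, and some level is feasible whenever such a gain exists. If that gain has
generalized stability margin $b$, any order $q\ge 5m^2/b^2+1/2$ is enough,
with a degree that depends only on its quadratic cost and on a norm of the
plant. Neither bound involves $n$ or $L$. For fixed $m$, the order is sharp up
to a constant factor for every robustly stabilizable plant. A second method,
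which takes $b$ and $d$ as inputs, solves at most $2^{35m^2/b^2}$ LMIs with
blocks of size $2n+m$. Under the exponential time hypothesis, no algorithm
avoids an exponent of order $1/b^2$, even with one input and no noise.
\end{abstract}

\section{Introduction}

Tube-based Stochastic Model Predictive Control (SMPC) splits the state into its
mean and an error, and uses the error covariance to tighten chance constraints
(see \cite{Mesbah} for a survey). A feedback gain that stabilizes this
covariance is therefore needed. When the system parameters are random, their
mean is seldom known exactly, and the same gain has to work for a whole set of
possible means.

Moussa and Peaucelle \cite{MP} consider a polytope of means. They obtain a
design condition of size $3n^2$ per vertex, which becomes an LMI once a
multiplier $N_0$ is fixed. The condition is sufficient, and its success depends
on the choice of $N_0$. The subsequent work \cite{MPHF} assumes a known mean.
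It adds noise in the input matrix, identifies covariance stability with
mean-square stability, and again proposes sufficient LMIs.

For a known mean, exact design LMIs are available
\cite[Ch.~9]{Boyd}, \cite{HH}, so the real difficulty comes from the polytope.
There, the stochastic literature offers sufficient conditions and iterative
methods \cite{HHP,Ito}. For deterministic systems, asymptotically exact
relaxations are known for the analysis of a given gain \cite{OP}, for static
output feedback \cite{HL}, and for its robust version \cite{Chesi}. To my
knowledge, these synthesis results do not bound the relaxation order
independently of the state dimension.

Several obstacles are also known. The set of robust gains need not be
contractible, which prevents its description by an LMI through the usual
changes of variables \cite{Lee}. Moreover, NP-hardness has been proved for the
stability of matrix polytopes \cite{GO} and for several static feedback
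problems \cite{BT,Lofberg,Ahmadi}. An exact condition should thus be expected to be
expensive on some plants, and it is natural to ask which quantity governs the
expense.

This paper shows that, for a fixed number of inputs, the search for the gain is
governed by the generalized stability margin $b$. There are three
contributions.
\begin{itemize}
\item A necessary and sufficient LMI hierarchy is derived for i.i.d.\ noise in
both system matrices and a constant polytopic mean
(Theorem~\ref{th:main}). It requires no initial guess. Its least feasible order
lies between $m/(2b_\star^2)$ and $5m^2/b_\star^2+2$, where $b_\star$ is the
best achievable margin. Its size is polynomial in $n$ and $L$ when $m$, the
plant norm and the quadratic cost of some robust gain are bounded.
\item Given an achievable margin $b$ and a large enough degree, a gain is also
found by at most $2^{35m^2/b^2}$ LMI tests with blocks of size $2n+m$
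(Theorem~\ref{th:search}).
\item Under the exponential time hypothesis, the exponent $1/b^2$ is optimal
up to a constant factor, already for $m=1$ (Theorem~\ref{th:lower}).
\end{itemize}
The gain is extracted by reweighting a moment functional until its second
moment matrix is nearly of rank one. This idea comes from Barak, Kothari and
Steurer \cite{BKS}. Choosing the weight by maximizing a high moment is the
argmax principle of Jeronimo, Wu and Xu \cite{JWX}. What is added here is that
the rounding error can be absorbed by the stability margin, which turns a
relaxation into a design condition valid at every level.

The problem is formulated in Section~\ref{sec:problem}, and the condition of
\cite{MP} is recalled in Section~\ref{sec:background}.
Section~\ref{sec:char} describes the stabilizing gains by means of a convex
cone. The design conditions are proved in Section~\ref{sec:design}, and their
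cost and conservatism are examined in Section~\ref{sec:assess}.
Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}
$\Sy^n$ is the space of real symmetric $n\times n$ matrices, ordered by
$\preceq$ and $\prec$. The symbols $\otimes$, $\vecc$, $\tr$ and $\rho$ stand
for the Kronecker product, column-major vectorization, trace and spectral
radius. A matrix is Schur stable if $\rho<1$. The norm $\|\cdot\|$ is Euclidean
for vectors and spectral for matrices, and $\|\cdot\|_1$ is the $\ell_1$ norm.
The $i$th canonical vector is $1_i$. For a multi-index $\alpha$,
$|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$, and $h^\alpha$ is the
associated monomial. Decision variables of the design conditions are in bold.

\section{Problem statement}\label{sec:problem}

The systems under study are
\begin{equation}\label{eq:sys}
x_{k+1}=\big(A(\theta)+\bar A(\xi_k)\big)x_k
+\big(B(\theta)+\bar B(\xi_k)\big)u_k+w_k ,
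\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and deterministic $x_0$. The constant unknown
vector $\theta$ lies in the unit simplex $\mathbf E^L\subset\R^L$. Write
\[
G(\theta)=\big(A(\theta)\ \ B(\theta)\big)=\sum_{i=1}^L\theta^{(i)}G^{(i)},\qquad
\bar G=(\bar A\ \ \bar B),\qquad J=(I_n\ \ 0),\qquad
F_K=\begin{pmatrix}I_n\\K\end{pmatrix}.
\]

\begin{assumption}\label{ass}
The sequences $\xi$ and $w$ are i.i.d.\ and independent of each other. Both
$\bar G(\xi_k)$ and $w_k$ are square integrable with zero mean, and
$\cov(w_k)=W\succ0$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. The case $\bar B=0$ is the setting
of \cite{MP}.

Let $z_{k+1}=A(\theta)z_k+B(\theta)v_k$, $z_0=x_0$, be the deterministic nominal
trajectory. Let $e_k=x_k-z_k$ and $u_k=Ke_k+v_k$. By \cite[Proposition~1]{MPHF},
applied for each $\theta$, the vector $\vecc\cov(e_k)$ obeys a linear recursion
with state matrix
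\[
M(\theta,K)=\E\Big[\big((G(\theta)+\bar G(\xi_0))F_K\big)\otimes
\big((G(\theta)+\bar G(\xi_0))F_K\big)\Big],
\]
driven by $\vecc W$ and by a term quadratic in $(z_k,v_k)$. If $M(\theta,K)$ is
Schur stable and $(z_k,v_k)\to0$, then $\cov(e_k)$ tends to the matrix
$X_\infty(\theta)$ given by
$\vecc X_\infty(\theta)=(I-M(\theta,K))^{-1}\vecc W$.

\begin{definition}
A gain $K$ is robustly stabilizing if $M(\theta,K)$ is Schur stable for all
$\theta\in\mathbf E^L$.
\end{definition}

The aim is to compute such a gain whenever one exists. The parametric noise enters only
through the order-preserving linear maps
\[
\cC(P)=\E\big[\bar G(\xi_0)^TP\bar G(\xi_0)\big],\qquad
\cE_\theta(P)=G(\theta)^TPG(\theta)+\cC(P).
\]
The size of the plant is measured by a number $g\ge1$ such that
$\cE_\theta(I)\preceq g^2I$ at the vertices. By convexity this holds on all of
$\mathbf E^L$, so that $\|G(\theta)\|\le g$ and
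$\|\cE_\theta(P)\|\le g^2\|P\|$ for $P\in\Sy^n$.

\section{Related background}\label{sec:background}

Schur stability of $M(\theta,K)$ is equivalent to mean-square stability of the
closed loop without additive noise \cite[Theorem~2]{MPHF}. By \cite{HH}, it is
therefore equivalent to
\begin{equation}\label{eq:lyap}
\exists P\succ0:\qquad F_K^T\cE_\theta(P)F_K\prec P .
\end{equation}
The result to be improved is the following.

\begin{theorem}[{\cite[Theorem~2 and Corollary~1]{MP}}]\label{th:MP}
Let $\bar B=0$, let $D^{(i)}=A^{(i)}\bm S+B^{(i)}\bm T$, and let
\[
N^{(i)}=\begin{pmatrix}
-\bm S\otimes I_n&0\\
\E[\bar A\otimes\bar A](\bm S\otimes I_n)&I_n\otimes D^{(i)}\\
D^{(i)}\otimes I_n&-I_n\otimes\bm S
\end{pmatrix}.
\]
If $\bm X^{(i)}\succ0$, $\bm S$, $\bm T$ and $\bm N_0\in\R^{3n^2\times2n^2}$
satisfy
\begin{equation}\label{eq:MP}
\diag(\bm X^{(i)},-\bm X^{(i)},0)\prec N^{(i)}\bm N_0^T+\bm N_0N^{(i)T},
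\qquad i=1,\dots,L,
\end{equation}
then $K=\bm T\bm S^{-1}$ is robustly stabilizing.
\end{theorem}

The proof in \cite{MP} shows that $X(\theta)=\sum_i\theta^{(i)}\bm X^{(i)}$
satisfies
\begin{equation}\label{eq:affine}
M(\theta,K)X(\theta)M(\theta,K)^T\prec X(\theta),\qquad\theta\in\mathbf E^L .
\end{equation}
Section~\ref{sec:example} gives a robustly stabilizable plant for which
\eqref{eq:MP} fails for every $\bm N_0$.

\section{Exact characterization of the stabilizing gains}\label{sec:char}

For a fixed $\theta$, a \emph{trajectory} is a sequence $\zeta_k=(x_k,u_k)$
such that $x_{k+1}=(G(\theta)+\bar G(\xi_k))\zeta_k$, where $x_0$ is
deterministic and $u_k$ is a square integrable function of
$\xi_0,\dots,\xi_{k-1}$. Put $\|\zeta\|_{[t]}^2=\sum_{k<t}\E\|\zeta_k\|^2$.
Independence gives $\E[x_{k+1}^TPx_{k+1}]=\E[\zeta_k^T\cE_\theta(P)\zeta_k]$.
By telescoping,
\begin{equation}\label{eq:diss}
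P\succeq0,\quad \cE_\theta(P)\preceq J^TPJ+Q
\quad\Longrightarrow\quad
x_0^TPx_0+\sum_{k<t}\E[\zeta_k^TQ\zeta_k]\ge0 .
\end{equation}
Let $\Pi_K$ be the orthogonal projector of $\R^{n+m}$ whose kernel is the graph
$\{(x,Kx)\}$. It factors as
\[
\Pi_K=H_K^TH_K,\qquad H_K=(I_m+KK^T)^{-1/2}(-K\ \ I_m),\qquad
\|\vecc H_K\|^2=m .
\]

\begin{definition}
Let $K$ be robustly stabilizing.
\begin{itemize}
\item Its margin $b(K)$ is the largest $b\ge0$ such that
$\|\Pi_K\zeta\|_{[t]}\ge b\|\zeta\|_{[t]}$ for all $\theta$, all $t$ and all
trajectories with $x_0=0$.
\item Its cost is $\kappa(K)=\max_\theta\|Y_\theta\|$, where
$Y_\theta=F_K^T\cE_\theta(Y_\theta)F_K+F_K^TF_K$.
\end{itemize}
\end{definition}

The map $P\mapsto F_K^T\cE_\theta(P)F_K$ has matrix $M(\theta,K)^T$. Hence
$Y_\theta$ is well defined and continuous in $\theta$, and
$x_0^TY_\theta x_0=\sum_k\E\|\zeta_k\|^2$ when $u_k=Kx_k$. In particular,
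$1+\|K\|^2\le\kappa(K)<\infty$. For a single noise-free plant, $b(K)$ is the
usual generalized stability margin of gap-metric theory \cite{GS}.

For $P\in\Sy^n$ and $Q\in\Sy^{n+m}$, define
\[
\cL_\theta(P,Q)=\begin{pmatrix}
J^TPJ-\cC(P)+Q&G(\theta)^TP\\ PG(\theta)&P\end{pmatrix},
\qquad \cL_i=\cL_{1_i}.
\]
This matrix is affine in $\theta$ and linear in $(P,Q)$. Its quadratic form at
$(\zeta,\eta)$ equals
\begin{equation}\label{eq:form}
\zeta^T\big(J^TPJ+Q-\cE_\theta(P)\big)\zeta
+(\eta+G(\theta)\zeta)^TP(\eta+G(\theta)\zeta).
\end{equation}
For $d\in\mathbb N$, let $\cQ_d$ be the set of those $Q\in\Sy^{n+m}$ for which
some matrices $P_\alpha\in\Sy^n$, $\alpha\in\mathbb N^L$, $|\alpha|=d$, satisfy
\begin{equation}\label{eq:cone}
\sum_{i:\,\beta_i>0}\beta_i\,\cL_i(P_{\beta-1_i},Q)\succ0
\qquad\text{for all }\beta\in\mathbb N^L,\ |\beta|=d+1 .
\end{equation}
Here $Q$ is a quadratic separator, as in \cite{PA}, and \eqref{eq:cone} is a
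P\'olya-type test, as in \cite{OP}. The set $\cQ_d$ is an open convex cone. It
contains every $Q\succ0$ (take $P_\alpha=\varepsilon I$ with $\varepsilon$
small), and $Q'\succeq Q\in\cQ_d$ implies $Q'\in\cQ_d$.

\begin{proposition}\label{pr:sound}
\textup{(a)} If $H=(-T\ \ S)\in\R^{m\times(n+m)}$ and $H^TH\in\cQ_d$, then $S$
is invertible and $K=S^{-1}T$ is robustly stabilizing.

\textup{(b)} If $\mu>0$ and
\begin{equation}\label{eq:cert}
\Pi_K-\mu I\in\cQ_d ,
\end{equation}
then $K$ is robustly stabilizing and $b(K)^2\ge\mu$.
\end{proposition}

\begin{proof}
Let $Q\in\cQ_d$. Multiply \eqref{eq:cone} by $d!\,\theta^\beta/\beta!$ and sum
over $\beta$. This gives $\cL_\theta(P(\theta),Q)\succ0$, where
$P(\theta)=\sum_\alpha(d!/\alpha!)\theta^\alpha P_\alpha$. By \eqref{eq:form},
\begin{equation}\label{eq:pointwise}
P(\theta)\succ0,\qquad \cE_\theta(P(\theta))\prec J^TP(\theta)J+Q .
\end{equation}
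For $Q=H^TH$, the lower right block gives $S^TS\succ0$. Since $HF_K=0$,
multiplying by $F_K^T$ and $F_K$ gives \eqref{eq:lyap}, which proves (a).
For (b), apply (a) to $H_K$, and then apply \eqref{eq:diss} to
\eqref{eq:pointwise} with $Q=\Pi_K-\mu I$.
\end{proof}

The converse holds with constants that involve neither $n$ nor $L$.

\begin{proposition}\label{pr:complete}
Let $K$ be robustly stabilizing, with margin $b$ and cost $\kappa$. Then
\[
b^2\ge\frac1{12\kappa^3g^2},\qquad\text{and}\qquad
\Pi_K-\frac{b^2}{5}I\in\cQ_d\quad\text{for all }d>3200\,\kappa^2g^4 .
\]
\end{proposition}

\begin{proof}
Write $\Pi=\Pi_K$.

\emph{Step 1: the margin is positive.}
Let $\zeta=(x,u)$, $\zeta^0=F_Kx$ and $v=u-Kx$. For the seminorm
$|\zeta|^2=\zeta^T\cE_\theta(Y_\theta)\zeta$ one has
\[
|\zeta^0|^2=x^TY_\theta x-\|\zeta^0\|^2\le(\kappa-1)\|\zeta^0\|^2,\qquad
|\zeta-\zeta^0|^2\le\kappa g^2\|v\|^2 .
\]
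Thus $2|\zeta^0|\,|\zeta-\zeta^0|\le\frac12\|\zeta^0\|^2
+2\kappa(\kappa-1)g^2\|v\|^2$, and
\[
|\zeta|^2\le x^TY_\theta x-\tfrac12\|\zeta^0\|^2+2\kappa^2g^2\|v\|^2 .
\]
Moreover, $\|\zeta\|^2\le2\|\zeta^0\|^2+2\|v\|^2$ and
$\|v\|^2\le(1+\|K\|^2)\|\Pi\zeta\|^2\le\kappa\|\Pi\zeta\|^2$. Therefore
$\cE_\theta(Y_\theta)\preceq J^TY_\theta J+3\kappa^3g^2\Pi-\frac14I$, and
\eqref{eq:diss} gives the bound on $b$.

\emph{Step 2: the available storage \textup{\cite{Willems}}.}
Put $\mu=b^2/4$, and call $\mu\|\zeta\|_{[t]}^2-\|\Pi\zeta\|_{[t]}^2$ the payoff
of a trajectory over the horizon $t$. Every trajectory is the sum of the
closed-loop trajectory from $x_0$, which $\Pi$ annihilates, and of a trajectory
from $0$. Hence
$\|\zeta\|_{[t]}\le\sqrt\kappa\|x_0\|+\|\Pi\zeta\|_{[t]}/b$. A nonnegative
payoff means that $\|\Pi\zeta\|_{[t]}\le\frac b2\|\zeta\|_{[t]}$, and so implies
\begin{equation}\label{eq:energy}
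\|\zeta\|_{[t]}^2\le4\kappa\|x_0\|^2 .
\end{equation}
Consequently, all payoffs are at most $4\mu\kappa\|x_0\|^2$.

The largest payoff is a quadratic form $x_0^TP_\theta^tx_0$, attained by a
time-varying linear feedback. This is clear for $t=0$. If it holds up to $t$, then
$\zeta^T(\mu I-\Pi+\cE_\theta(P_\theta^t))\zeta$ is a payoff over the horizon
$t+1$, so it is bounded above in $u$ for each $x$. Its maximum over $u$ is then
a quadratic form $x^TP_\theta^{t+1}x$, attained at a linear function of $x$.
Telescoping the inequalities
$\cE_\theta(P^s_\theta)\preceq J^TP_\theta^{s+1}J+\Pi-\mu I$, $s\le t$, shows
that no trajectory does better.

Using $u=Kx$ at the last step shows that $P_\theta^t$ is nondecreasing in $t$
and that $P^1_\theta\succeq\mu I$. Its limit $P_\theta$ therefore satisfies
\begin{equation}\label{eq:storage}
\mu I\preceq P_\theta\preceq4\mu\kappa I,\qquad
\cE_\theta(P_\theta)\preceq J^TP_\theta J+\Pi-\mu I .
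\end{equation}

\emph{Step 3: dependence on $\theta$.}
Let $\varepsilon=\|\theta-\theta'\|_1$. Since
$\|\cE_\theta(P)-\cE_{\theta'}(P)\|\le2g^2\varepsilon\|P\|$,
\[
\cE_\theta(P_{\theta'})\preceq J^TP_{\theta'}J+\Pi-\mu I
+8\mu\kappa g^2\varepsilon I .
\]
Apply \eqref{eq:diss} along an optimal trajectory for $\theta$, which obeys
\eqref{eq:energy}. This gives
$P^t_\theta\preceq P_{\theta'}+32\mu\kappa^2g^2\varepsilon I$. Letting
$t\to\infty$ and exchanging $\theta$ and $\theta'$ yields
\[
\|P_\theta-P_{\theta'}\|\le32\mu\kappa^2g^2\|\theta-\theta'\|_1 .
\]

\emph{Step 4: sampling.}
In \eqref{eq:cone}, take $Q=\Pi-\frac45\mu I=\Pi-\frac{b^2}5I$, and take for
$P_\alpha$ the storage matrix at the point $\alpha/d$. Fix $\beta$ and let
$\theta=\beta/(d+1)$. Then $(\beta-1_i)/d-\theta=(\theta-1_i)/d$ has $\ell_1$
norm at most $2/d$. The left side of \eqref{eq:cone}, divided by $d+1$, is thus
\[
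\cL_\theta(P_\theta,Q)+\sum_{i:\,\beta_i>0}\theta^{(i)}\cL_i(D_i,0),\qquad
\|D_i\|\le\delta:=64\mu\kappa^2g^2/d .
\]
Put $\eta'=\eta+G(\theta)\zeta$. By \eqref{eq:form} and \eqref{eq:storage}, the
quadratic form of the first term is at least
$\frac\mu5\|\zeta\|^2+\mu\|\eta'\|^2$. That of $\cL_i(D_i,0)$ has modulus at most
\[
\delta\big((1+g^2)\|\zeta\|^2+\|\eta+G^{(i)}\zeta\|^2\big)
\le\delta\big(10g^2\|\zeta\|^2+2\|\eta'\|^2\big).
\]
The assumption on $d$ means that $10g^2\delta<\mu/5$, so \eqref{eq:cone} holds.
\end{proof}

\section{LMI-based control design conditions}\label{sec:design}

It remains to find a matrix of the form $H^TH$ in the convex cone $\cQ_d$. This
rank constraint is the only nonconvex part of the problem. It is handled by
replacing the monomials in $H$ with linear variables.

Let $h=\vecc H$ be a vector of $p=m(n+m)$ indeterminates, and let $\phi_j(h)$
be the vector of all monomials of degree exactly $j$. Fix $q\ge1$, let
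$r=\binom{p+q-2}{q-1}$ be the length of $\phi_{q-1}$, and put
\[
Q_q(h)=H^TH-\frac{2m}{2q-1}\|h\|^2I_{n+m}.
\]
Let $\cL_i^{[r]}$ be obtained from $\cL_i$ by replacing $J$, $G^{(i)}$ and
$\bar G$ with $J\otimes I_r$, $G^{(i)}\otimes I_r$ and $\bar G\otimes I_r$.

The decision variables are matrices $\bm P_\alpha\in\Sy^{nr}$, $|\alpha|=d$,
and a linear functional $\bm\ell$ on the forms of degree $2q$ in $h$. The
functional is specified by one scalar per monomial and acts on matrices
entrywise. The design LMI of order $q$ and degree $d$ is
\begin{equation}\label{eq:LMI}
\begin{gathered}
\bm\ell(\phi_q\phi_q^T)\succ0,\\
\sum_{i:\,\beta_i>0}\beta_i\,\cL_i^{[r]}\Big(\bm P_{\beta-1_i},\,
\bm\ell\big(Q_q\otimes\phi_{q-1}\phi_{q-1}^T\big)\Big)\succ0
\qquad\text{for all }|\beta|=d+1 .
\end{gathered}
\end{equation}
Given a solution, define for $a\in\R^p$
\[
f(a)=\bm\ell\big((a^Th)^{2q}\big),\qquad
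V(a)=\bm\ell\big((a^Th)^{2q-2}hh^T\big).
\]
A gain is extracted by eigenvalue computations, as follows.
\begin{enumerate}
\item Start from the canonical vector $a=1_j$ with the largest value of $f$.
\item Find a unit vector $a'\perp a$ that maximizes $a'^TV(a)a'$. If the
maximum exceeds $2f(a)/(2q-1)$, normalize the two vectors
$a\pm a'/\sqrt{2q}$, replace $a$ by the one with larger $f$, and repeat this
step.
\item Otherwise, write a unit leading eigenvector of $V(a)$ as
$\vecc(-T\ \ S)$ and return $K=S^{-1}T$.
\end{enumerate}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, system \eqref{eq:sys} has a robustly stabilizing
gain if and only if \eqref{eq:LMI} is feasible for some $(q,d)$. More
precisely:
\begin{enumerate}
\item[(i)] For any solution of \eqref{eq:LMI}, the extraction stops after at
most $6q\ln p$ updates, $S$ is invertible, and $K=S^{-1}T$ is robustly
stabilizing.
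\item[(ii)] If some gain satisfies \eqref{eq:cert} with $\mu>0$, then
\eqref{eq:LMI} is feasible for that $d$ and all $q\ge m^2/\mu+1/2$. In
particular, if $K$ is any robustly stabilizing gain, \eqref{eq:LMI} is feasible
whenever
\[
q\ge\frac{5m^2}{b(K)^2}+\frac12,\qquad d>3200\,\kappa(K)^2g^4 .
\]
\item[(iii)] If \eqref{eq:LMI} is feasible, some robustly stabilizing gain has
$b(K)^2\ge m/(2q-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence follows from (i), (ii) and the positivity of the margin in
Proposition~\ref{pr:complete}. Consider first a solution of \eqref{eq:LMI}.

\emph{Elements of the cone.}
Let $\Psi:\Sy^p\to\Sy^{n+m}$ replace each $m\times m$ block by its trace. Then
$\Psi(hh^T)=H^TH$, so $\Psi$ preserves the order, and $\Psi(I)=mI$.

For a unit vector $a$, write $(a^Th)^{q-1}=c^T\phi_{q-1}(h)$, with $c\neq0$.
Every matrix $G$ satisfies $(G\otimes I_r)(I\otimes c)=(I\otimes c)G$. Hence
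multiplying the second line of \eqref{eq:LMI} by $(I\otimes c)^T$ and
$I\otimes c$ gives \eqref{eq:cone}, with
$P_\alpha=(I\otimes c)^T\bm P_\alpha(I\otimes c)$ and
$Q=\bm\ell((a^Th)^{2q-2}Q_q)$. In other words,
\[
\Psi(V(a))-\frac{2m}{2q-1}\tr V(a)\,I\in\cQ_d .
\]
By the first line of \eqref{eq:LMI}, $\bm\ell$ is positive on nonzero squares.
Thus $V(a)\succ0$ and $0<f(a)=a^TV(a)a\le\tr V(a)$. Let
$\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $V(a)$, and let
$\hat h=\vecc\hat H$ be a unit leading eigenvector. From
$V(a)\preceq\lambda_1\hat h\hat h^T+\lambda_2I$ and $\lambda_1\le\tr V(a)$ one
obtains
\begin{equation}\label{eq:key}
\hat H^T\hat H-m\Big(\frac2{2q-1}-\frac{\lambda_2}{\tr V(a)}\Big)I\in\cQ_d .
\end{equation}

\emph{Proof of (i).}
When the procedure stops, the Courant--Fischer theorem gives
$\lambda_2\le2f(a)/(2q-1)\le2\tr V(a)/(2q-1)$. By \eqref{eq:key},
$\hat H^T\hat H\in\cQ_d$, and Proposition~\ref{pr:sound}(a) applies.

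To count the updates, expand $f(a\pm\tau a')$. The odd powers of $\tau$ cancel
in the average, and the coefficients of the even powers are values of $\bm\ell$ on squares. Hence
\begin{equation}\label{eq:ascent}
\tfrac12\big(f(a+\tau a')+f(a-\tau a')\big)
\ge f(a)+q(2q-1)\tau^2\,a'^TV(a)a' .
\end{equation}
At an update, $\tau^2=1/(2q)$ and the right side exceeds $2f(a)$. Normalization
divides $f$ by $(1+\tau^2)^q\le e^{1/2}$. Each update therefore multiplies $f$
by more than $2e^{-1/2}>e^{1/6}$.

Let $\bm\ell(h^{2\gamma})$, $|\gamma|=q$, be the largest diagonal entry of
$\bm\ell(\phi_q\phi_q^T)$. By positive definiteness, all off-diagonal entries
have strictly smaller modulus. If $\gamma_i,\gamma_j>0$ for some $i\ne j$, the
same number would appear off the diagonal, in the row and column indexed by
$\gamma\pm(1_i-1_j)$. So $\gamma=q1_j$ for some $j$, and $|\bm\ell|$ is bounded
on all monomials by the initial value $f_0$ of $f$. For unit $a$ it follows
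that $f(a)\le\|a\|_1^{2q}f_0\le p^qf_0$. There are thus at most $6q\ln p$
updates.

\emph{Proof of (iii).}
Let $a$ maximize $f$ on the unit sphere. For a unit vector $a'\perp a$, the left
side of \eqref{eq:ascent} is at most $(1+\tau^2)^qf(a)$. Letting $\tau\to0$
gives $a'^TV(a)a'\le f(a)/(2q-1)$, whence $\lambda_2\le\tr V(a)/(2q-1)$. By
\eqref{eq:key},
\[
\hat H^T\hat H-\frac m{2q-1}I\in\cQ_d .
\]
Let $K$ be the gain that Proposition~\ref{pr:sound}(a) associates with $\hat H$.
Since $\hat HF_K=0$ and $\|\hat H\|\le1$, one has $\hat H^T\hat H\preceq\Pi_K$.
Proposition~\ref{pr:sound}(b) gives the claim.

\emph{Proof of (ii).}
Let $K$ satisfy \eqref{eq:cert} with matrices $P_\alpha$, and let
$h_K=\vecc H_K$. Then
\[
Q_q(h_K)=\Pi_K-\frac{2m^2}{2q-1}I\succeq\Pi_K-\mu I .
\]
By continuity, there are $\varepsilon>0$ and a ball $\mathcal B$ centered at
$h_K$ such that
\[
R_\beta(h):=\sum_{i:\,\beta_i>0}\beta_i\cL_i(P_{\beta-1_i},Q_q(h))\succeq\varepsilon I
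\qquad\text{for all }h\in\mathcal B,\ |\beta|=d+1 .
\]
Let $\bm\ell$ be integration over $\mathcal B$. Monomials are linearly
independent on $\mathcal B$, so $\bm\ell(\phi_q\phi_q^T)\succ0$ and
$Z:=\bm\ell(\phi_{q-1}\phi_{q-1}^T)\succ0$. With
$\bm P_\alpha=P_\alpha\otimes Z$, the matrix in the second line of
\eqref{eq:LMI} equals
\[
\int_{\mathcal B}R_\beta(h)\otimes\phi_{q-1}(h)\phi_{q-1}(h)^T\,dh
\succeq\varepsilon I\otimes Z\succ0 .
\]
The last assertion of (ii) follows from Proposition~\ref{pr:complete}.
\end{proof}

\begin{corollary}\label{cor}
Let \eqref{eq:sys} be robustly stabilizable, and let $b_\star=\sup_Kb(K)$. The
least order $q_\star$ at which \eqref{eq:LMI} is feasible for some $d$ satisfies
\[
\frac{m}{2b_\star^2}\le q_\star\le\frac{5m^2}{b_\star^2}+2 .
\]
Moreover, for fixed $m$, $g$ and $\kappa$, one LMI of size polynomial in $n$ and
$L$ yields a robustly stabilizing gain for every plant that has such a gain of
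cost at most $\kappa$.
\end{corollary}

\begin{proof}
The two bounds follow from (iii) and from (ii), applied to a gain with margin close
to $b_\star$. For the second claim, Proposition~\ref{pr:complete} allows
$q=\lceil60m^2\kappa^3g^2\rceil+1$ and $d=\lceil3200\kappa^2g^4\rceil+1$. The
LMI has one block of size at most $p^q$, and at most $L^{d+1}$ blocks of size
$(2n+m)r\le(2n+m)p^{q-1}$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} also holds for output feedback gains $K=K'C$, with $C$
known. Restrict $H$ to the subspace $\{(-T'C\ \ S)\}$, which contains $H_K$, and
let $h$ be its coordinate vector in an orthonormal basis. The linear map defined
by $\Psi(hh^T)=H^TH$ then satisfies $\Psi(I)\preceq mI$, which is all that the
proof needs.
\end{remark}

\subsection{Design with blocks of size $2n+m$}

For a fixed multiplier $H$, the test $H^TH\in\cQ_d$ is the LMI \eqref{eq:cone},
whose blocks have size $2n+m$. As with $N_0$ in Theorem~\ref{th:MP}, the
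question is which multipliers to try. A failed test provides the answer.

Suppose that $H^TH\notin\cQ_d$. Separating this point from the open convex cone
$\cQ_d$ gives a nonzero $\Sigma\in\Sy^{n+m}$ such that
$\tr(\Sigma H^TH)\le0<\tr(\Sigma Q)$ for all $Q\in\cQ_d$. Such a matrix is
supplied by a dual certificate of infeasibility of \eqref{eq:cone}. Since
$\cQ_d$ contains all positive definite matrices, after scaling,
\begin{equation}\label{eq:dual}
\Sigma\succeq0,\qquad\tr\Sigma=1,\qquad H\Sigma=0,\qquad
\tr(\Sigma Q)>0\ \text{ for all }Q\in\cQ_d .
\end{equation}
Let $\omega_1\ge\dots\ge\omega_p\ge0$ be the eigenvalues of
$(\Sigma\otimes I_m)/m$, which sum to one. Let $v_1,\dots,v_p$ be corresponding
orthonormal eigenvectors.

Given $\mu>0$ and $d$, put $\delta=\sqrt{\mu/m}$ and build a tree with root
$h=0$. A node $h=\vecc H$ that fails the test has, for each integer $j\ge1$, the
children
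\[
h+\delta\sum_{l\le\min(j,p)}z_lv_l,\qquad z\in\mathbb Z^{\min(j,p)},\quad
\|z\|_1\le2j,
\]
which are attached by edges of length $j$. Nodes are tested in order of their
distance from the root in the tree, until a test succeeds.

\begin{theorem}\label{th:search}
If some gain satisfies \eqref{eq:cert} for the chosen $\mu$ and $d$, the search
finds a robustly stabilizing gain after at most $2^{7m^2/\mu}$ tests. In
particular, suppose that some robustly stabilizing gain has margin at least
$b>0$ and cost at most $\kappa$. Then the choice $\mu=b^2/5$,
$d>3200\kappa^2g^4$ requires at most $2^{35m^2/b^2}$ tests.
\end{theorem}

\begin{proof}
As in the analysis of the perceptron \cite{Novikoff}, each failure brings a
definite progress toward a fixed solution. Let $K$ satisfy \eqref{eq:cert}, and
let $h_K=\vecc H_K$. At a failed node $h$, put $c_l=v_l^T(h_K-h)/\delta$. By
\eqref{eq:dual},
\[
\sum_l\omega_lc_l^2=\frac1\mu\tr\big((H_K-H)\Sigma(H_K-H)^T\big)
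=\frac1\mu\tr(\Sigma\Pi_K)>1 .
\]
With $\omega_{p+1}=0$, summation by parts gives
$\sum_k(\omega_k-\omega_{k+1})\sum_{l\le k}(c_l^2-1)>0$. Hence
$\sigma:=\sum_{l\le k}c_l^2>k$ for some $k\le p$. Take
$j=\lfloor\sigma\rfloor\ge k$. Let $z_l$ be an integer nearest to $c_l$ for
$l\le k$, and let $z_l=0$ otherwise. Then
\[
\|z\|_1\le\sum_{l\le k}\big(|c_l|+\tfrac12\big)\le\frac\sigma2+k\le2j ,
\]
so $z$ defines a child. Moving to it decreases $\|h_K-h\|^2$ by at least
$\delta^2(\sigma-k/4)\ge\frac34j\delta^2$.

Since $\|h_K\|^2=m$, following such children leads to a successful node at
distance at most $\Delta=\lfloor4m^2/(3\mu)\rfloor$ from the root. A node has at
most $2^j\binom{3j}j\le16^j$ outgoing edges of length $j$, and an integer
$s\ge1$ has $2^{s-1}$ ordered decompositions into positive integers. The number
of nodes within distance $\Delta$ is therefore at most
\[
1+\sum_{s=1}^\Delta2^{s-1}16^s\le32^\Delta\le2^{7m^2/\mu}.
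\]
A successful node gives a gain by Proposition~\ref{pr:sound}(a). The last
assertion follows from Proposition~\ref{pr:complete}.
\end{proof}

\subsection{Bounds on the limiting covariance}

Both methods can also enforce $\tr X_\infty(\theta)<\gamma$ on $\mathbf E^L$
without loss. Add to $\bar A(\xi_k)$ an independent i.i.d.\ term
$\gamma^{-1/2}W^{1/2}\Gamma_k$, where $\Gamma_k$ has independent standard normal
entries. For the modified plant, \eqref{eq:lyap} reads
\begin{equation}\label{eq:perf}
F_K^T\cE_\theta(P)F_K+\gamma^{-1}\tr(WP)I\prec P .
\end{equation}
This implies \eqref{eq:lyap} for the original plant. For any stabilizing $K$ and
any $P\in\Sy^n$,
\[
\tr\big(X_\infty(\theta)(P-F_K^T\cE_\theta(P)F_K)\big)=\tr(WP),
\]
so \eqref{eq:perf} gives $\tr X_\infty(\theta)<\gamma$. Conversely, if a
stabilizing gain meets this bound, the solution of $P=F_K^T\cE_\theta(P)F_K+I$
satisfies \eqref{eq:perf}. The required order and degree are then those of the
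modified plant.

\section{Conservatism and tractability}\label{sec:assess}

\subsection{Conservatism assessment}\label{sec:example}

By Theorem~\ref{th:main}, every plant covered by Theorem~\ref{th:MP} is covered
by \eqref{eq:LMI}. The inclusion is strict. Take $L=2$,
$t=\theta^{(1)}-\theta^{(2)}\in[-1,1]$, $\bar G=0$ and
\[
A(\theta)=2\begin{pmatrix}0&1&0&0\\t&0&1&0\\0&-t&0&0\\0&0&0&1\end{pmatrix},
\qquad B=\begin{pmatrix}0\\0\\0\\1\end{pmatrix}.
\]
The gain $(0\ \ 0\ \ 0\ \ {-2})$ makes the closed loop nilpotent for every $t$,
so \eqref{eq:LMI} is feasible at some level.

Suppose that \eqref{eq:MP} has a solution. By strictness, $\bm S$ may be taken
invertible, so \eqref{eq:affine} holds for some $K$. Let $X_t$ and $M_t$ denote
its matrices. As $X_t$ is affine and positive definite on $[-1,1]$, one has
$\frac12X_0\preceq X_{\pm1/2}\preceq\frac32X_0$. Hence
$M_{\pm1/2}X_0M_{\pm1/2}^T\preceq3X_0$, and $\rho(M_{1/2}M_{-1/2})\le3$.

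However, the closed-loop matrices are block triangular for every $K$. The
product of their leading $3\times3$ blocks at $t=1/2$ and $t=-1/2$ has the
eigenvector $1_2$, with eigenvalue $4$. Thus $\rho(M_{1/2}M_{-1/2})\ge16$, a
contradiction. No multiplier $N_0$ makes \eqref{eq:MP} feasible.

\subsection{Optimality of the exponent}

The exponential time hypothesis (ETH), combined with the sparsification lemma
\cite{IPZ}, provides $c_0>0$ such that 3-SAT cannot be decided in time
$O(2^{c_0s})$, where $s$ counts variables and clauses. In the next result the
degree is an absolute constant. Each test \eqref{eq:cone} then has polynomial
size, so the lower bound concerns the search for the gain. Encoding binary
choices by small stability constraints is a known device \cite{BT,Lofberg}. The
additional requirement here is stability on the whole polytope, with a margin
of order $\nu^{-1/2}$ for $\nu$ Boolean variables.

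\begin{theorem}\label{th:lower}
Assume ETH. There are constants $d_0\in\mathbb N$ and $c_1>0$ such that no
deterministic algorithm solves the following problem in time $2^{c_1/\mu}$ times
a polynomial in the input length. The input is a rational plant with $m=1$ and
$\bar G=0$, and a rational $\mu>0$ such that some gain satisfies
\eqref{eq:cert} with $d=d_0$, and so has margin at least $\sqrt\mu$. The output
is any robustly stabilizing gain.
\end{theorem}

\begin{proof}
Consider a formula in $\nu$ Boolean variables. Each clause consists of three
literals on distinct variables, which are required not to be all equal. The
standard reduction from 3-SAT to this problem has linear size. Under ETH, it
therefore cannot be decided in time $O(2^{c_2\nu})$ for some $c_2>0$.

\emph{The plant.}
The state is $x=(y_1,y_2,y_3)\in\R\times\R\times\R^\nu$, and
\[
y_1^+=y_2+\eta u,\qquad y_2^+=-ay_1-\omega^Ty_3,\qquad y_3^+=c\,(y_2-u).
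\]
The parameters $(a,\eta,\omega,c)$ enter affinely. There are three kinds of
vertices:
\begin{itemize}
\item $(\frac12,0,\frac9{16}1_i,1_i)$ for each variable $i$;
\item $(\frac12,0,0,c)$ for each clause, where $c\in\{0,\pm1\}^\nu$ is its signed
incidence vector;
\item one extra vertex $(1-10^{-5},10^{-3},0,0)$.
\end{itemize}
Write $K=(k_1\ \ k_2\ \ k_3)$, $s=k_3c$ and $\sigma=\omega^Tc$. One has
$G(\theta)=UR$, where $U=\diag(I_2,c)\in\R^{n\times3}$ and
$R\zeta=(y_2+\eta u,\,-ay_1-\omega^Ty_3,\,y_2-u)$. Hence $M(\theta,K)$ is Schur
stable if and only if the same is true of
\[
\hat A=RF_KU=\begin{pmatrix}
\eta k_1&1+\eta k_2&\eta s\\-a&0&-\sigma\\-k_1&1-k_2&-s\end{pmatrix}.
\]
Its characteristic polynomial $\lambda^3+a_2\lambda^2+a_1\lambda+a_0$ has
\[
(a_2,a_1,a_0)=\begin{cases}
\big(s,\ a+\sigma(1-k_2),\ as-\sigma k_1\big)&\text{if }\eta=0,\\
\big(s,\ a+\sigma,\ a(1+\eta)s\big)&\text{if }k_1=k_2=0 .
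\end{cases}
\]
By the Jury criterion, it is Schur stable if and only if
\begin{equation}\label{eq:jury}
1-|a_0|>0,\qquad 1+a_1-|a_0+a_2|>0,\qquad 1-a_1+a_0(a_2-a_0)>0 .
\end{equation}

\emph{A robust gain gives a satisfying assignment.}
At the extra vertex, the last column of $\hat A$ vanishes and the leading
$2\times2$ block has determinant $(1-10^{-5})(1+10^{-3}k_2)$. Stability forces
$k_2<1/20$. At the vertex of variable $i$, $s$ is the $i$th entry of $k_3$, and
$a_0(a_2-a_0)=s^2/4-\sigma^2k_1^2$. The last inequality in \eqref{eq:jury} gives
$s^2>(1-9k_2)/4>1/9$. At a clause vertex, $-s$ is an eigenvalue, so $|s|<1$.
There, $s$ is the sum of three signed entries of $k_3$, each of modulus greater
than $1/3$. These cannot all have the same sign. The signs of $k_3$ therefore
satisfy the formula.

\emph{A satisfying assignment gives a robust gain.}
Take $k_1=k_2=0$, and let $k_3\in\{\pm\frac34\}^\nu$ encode the assignment. Then
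$s=\pm\frac34$ at all variable and clause vertices. Fix $\theta$. Let $\chi$ be
the total weight of these vertices, $\tau$ the total weight of the variable
vertices, and $\psi$ the largest weight of a variable vertex. Then
\[
1-a=\tfrac12\chi+10^{-5}(1-\chi),\qquad \tfrac12\le a<1,\qquad
0\le\eta\le10^{-3},\qquad |s|\le\tfrac34\chi .
\]
Also $\sigma=\frac9{16}\sum_{i\le\nu}\theta^{(i)}c_i$, where $\theta^{(i)}$ is the
weight of variable $i$ and $|c_i-\theta^{(i)}|\le\chi-\tau$. Since
$\psi\le\chi\le1$,
\[
-\tfrac9{64}\le-\tfrac9{16}\tau(\chi-\tau)\le\sigma
\le\tfrac9{16}\tau(\psi+\chi-\tau)\le\tfrac9{64}(\psi+\chi)^2
\le\tfrac9{64}\chi(1+\psi)^2 .
\]
The first expression in \eqref{eq:jury} exceeds $0.2$. The second is at least
$\frac14(1+a)-\frac9{64}-10^{-3}>0.2$. For the third, put $a'=a(1+\eta)$ and
note that $a'(1-a')\ge a(1-a)-0.002$. That expression is thus at least
\[
(1-a)(1+as^2)-\sigma-0.002\chi\ \ge\
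10^{-5}(1-\chi)+\chi\Big[0.498+\frac{s^2}4-\frac9{64}(1+\psi)^2\Big].
\]
If $\psi\le7/8$, the bracket exceeds $0.003$. If $\psi>7/8$, then
$|s|\ge\frac34(2\psi-1)>\frac9{16}$, and the bracket exceeds $0.01$. So all three
expressions are at least $10^{-5}$. The matrices $\hat A$ have bounded entries,
and hence lie in a compact set of Schur stable matrices that does not depend on
the formula or on $\theta$. It follows that $\sum_k\|\hat A^k\|^2\le C$ for an
absolute constant $C$.

\emph{The margin.}
Change the state coordinates so that the new norm is $\|x\|_*=\|F_Kx\|\ge\|x\|$.
Since $\|R\|\le3$ and $\|F_KU\|\le2$, one may take $g=6$ in these coordinates.
In closed loop, $|u_k|\le\|x_k\|_*$, and
$\|x_k\|_*\le6\|\hat A^{k-1}\|\,\|x_0\|_*$ for $k\ge1$. Hence
$\kappa\le2+72C$ in these coordinates. Proposition~\ref{pr:complete} then gives
absolute constants $d_0$ and $\mu_0>0$, with $\mu_0$ rational, for which
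\eqref{eq:cert} holds in the new coordinates.

A change of state coordinates acts on \eqref{eq:cone} by congruence. The
quadratic form of the new projector is the squared distance to the graph of $K$,
which is at most $(u-Kx)^2=(1+\|K\|^2)\zeta^T\Pi_K\zeta$. Since
$\|x\|_*\ge\|x\|$ and $\|K\|^2\le\nu$, it follows that
$(1+\nu)\Pi_K-\mu_0I\in\cQ_{d_0}$ in the original coordinates. This is
\eqref{eq:cert} with $\mu=\mu_0/(1+\nu)$.

\emph{Conclusion.}
Run a hypothetical algorithm on this plant and this $\mu$, and stop it at its
time bound. Accept if it returns a gain whose signs satisfy the formula. This
decides the formula in time $2^{c_1(1+\nu)/\mu_0}\nu^{O(1)}$, which contradicts
ETH when $c_1<c_2\mu_0$.
\end{proof}

\begin{remark}
For the problem in Theorem~\ref{th:lower}, Theorem~\ref{th:search} uses at most
$2^{7/\mu}$ LMIs of polynomial size, so the two exponents agree up to a constant
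factor. The upper bounds of this paper count LMIs and their sizes, and assume
exact LMI solutions and eigenvectors. Bit complexity is not analyzed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ parametric noise and a constant polytopic mean, the sufficient
condition of \cite{MP} has been replaced by a necessary and sufficient LMI
hierarchy, which also allows noise in the input matrix. For a fixed number of
inputs, its order is of the size of $1/b_\star^2$, and the dimensions $n$ and $L$
affect the order only through that margin.

The results are theoretical, and no numerical tests are reported. The constants
are large, and the margin of a given family of plants may deteriorate with $n$.
For state feedback with a known mean, the classical exact LMIs remain
preferable. Infeasibility at a given level excludes only the gains covered by
Theorem~\ref{th:main}(ii). Two questions are left open: the gap between $m$ and
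$m^2$ in Corollary~\ref{cor}, and the best dependence of the degree $d$ on
$\kappa$ and $g$.

\end{document}
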